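# Sharp Step Size Thresholds for Meta Learning in the Continuous Time Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large the inner step size $\alpha$ of Model-Agnostic Meta-Learning (MAML) can be before its continuous-time limit, the MAML ODE, stops converging linearly. The task losses are $\mu$-strongly convex and $L$-smooth, with $\kappa$-Lipschitz Hessians and gradient variance at most $\sigma^2$. Xu, Chen, and Karbasi proved linear convergence under a condition that requires $\alpha\lesssim\min\{\mu/L^2,\ \mu^{3/2}/(\sqrt L\kappa\sigma)\}$. We show that the threshold is $\min\{1/L,\ \mu/(\kappa\sigma)\}$, up to a factor that is at most 6 and tends to 1 as $L/\mu\to\infty$. At this value of $\alpha$, the ODE can need time $\Omega(\varepsilon^{-2})$ to find an $\varepsilon$-stationary point, and global minimization requires exponentially many queries in the dimension. If the variance is bounded only at the minimizer of the expected loss, by $\sigma_*^2$, the threshold becomes $\min\{4\sqrt\mu/L^{3/2},\ \mu/(\kappa\sigma_*)\}$, again with asymptotically exact constants. The convergence guarantees also hold for discrete-time MAML.

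## 1 Introduction

Meta learning uses past tasks to make new tasks easier to learn. A standard method is MAML [1], which looks for an initialization that performs well after a gradient step on the task at hand. Consider a finite pool of tasks with losses $f_i:\mathbb R^d\to\mathbb R$, and let $\mathbb E$ denote the expectation over a task $i$ drawn from a fixed distribution. The expected loss and the MAML loss are
$$f(w)=\mathbb E f_i(w),\qquad F(w)=\mathbb E f_i\big(w-\alpha\nabla f_i(w)\big),$$
where $\alpha>0$ is the inner step size. MAML iterates $w_{k+1}=w_k-\beta\nabla F(w_k)$. Sending $\beta$ to zero gives the *MAML ODE*
$$\dot w=-\nabla F(w).\tag{1.1}$$

Strong convexity of the $f_i$ does not make $F$ convex. Nevertheless, Xu, Chen, and Karbasi [2, Theorem 3.6] proved that (1.1) reaches $\|\nabla F\|\le\varepsilon$ in time $O(\mu^{-1}\log\frac1\varepsilon)$, provided that $\alpha$ obeys six upper bounds. Two of them are
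$$\alpha<\frac{\mu}{\sqrt{15}\,L^2},\qquad \alpha<\frac{\mu^{3/2}}{(16\sqrt L+24\sqrt\mu)\,\kappa\sigma}.\tag{1.2}$$
On ill-conditioned tasks these bounds allow very little adaptation, since a typical gradient step has size about $1/L$. The theorem also needs a variance bound on all of $\mathbb R^d$, which fails for two least-squares tasks with different Hessians.

We make the following contributions.

- Under the assumptions of [2], we prove linear convergence to the global minimizer for $\alpha$ up to $(1-o(1))\min\{1/L,\mu/(\kappa\sigma)\}$ as $L/\mu\to\infty$, and always up to one sixth of this minimum. The two bounds in (1.2) improve by factors of order $L/\mu$ and $\sqrt{L/\mu}$.
- We show that this range is optimal, including its leading constant. Past it, two tasks suffice for spurious local minima, for a running time of $\Omega(\varepsilon^{-2})$, and for an exponential query lower bound that applies to every algorithm.
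- We also find the threshold, with its leading constant, when the variance is bounded at a single point. Our range under this weaker assumption still contains the range of [2].
- We prove linear convergence of the discrete MAML iteration with a constant outer step size.

## 2 Preliminaries

We first review the closest results and the classical tools that we use.

**Convergence theory for MAML.** Finn et al. [4] showed that $F$ is $\mu/8$-strongly convex if all task gradients have norm at most $B$ and $\alpha\le\min\{1/(2L),\mu/(8\kappa B)\}$. For strongly convex losses, such a bound $B$ exists only on bounded sets. Xu et al. [2] localized this estimate to the region where $\nabla F$ is small and divided the analysis into a large gradient phase and a small gradient phase. We keep that division, and Lemma 3.13 refines the curvature estimate of these two papers. The results of [2] on uniqueness of the critical point and on the biphasic variant BI-MAML avoid the first bound in (1.2), but need the second.

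To our knowledge, later work has not enlarged this range. For non-convex losses, [3, 5] prove sublinear convergence to stationary points. The works [6, 7] study how the landscape of $F$ depends on the tasks, and [6] exhibits spurious minima for non-convex control tasks. Linear rates are known for overparameterized networks [8]. The papers [9, 10] treat objectives in which a proximal step replaces the gradient step. Bounding the variance only at the optimum is common in distributed optimization; see, e.g., [11].

**Lyapunov functions and gradient domination.** Let $F^*=\inf F$. The Polyak–Łojasiewicz inequality $\|\nabla F\|^2\ge\Lambda(F-F^*)$ makes $F-F^*$ an exponentially decaying Lyapunov function for (1.1) [12]. To establish it, we use Landau's interpolation inequality between derivatives, which we reprove in the form needed. We also use the following fact [13, Theorem 2.1.12]: if $\psi$ is $\mu$-strongly convex and $L$-smooth, then
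$$(\mu+L)\langle\nabla\psi(w)-\nabla\psi(w'),w-w'\rangle\ge\mu L\|w-w'\|^2+\|\nabla\psi(w)-\nabla\psi(w')\|^2.\tag{2.1}$$

**Hard instances.** Hidden bumps [14] and long, gently descending paths [15, 16, 17] are standard obstacles in non-convex optimization. Our contribution is to realize them as MAML losses of strongly convex tasks without losing a constant factor in $\alpha$.

**Notation.** For vectors $x_i$ indexed by tasks, let $\operatorname{rms}(x_i)=(\mathbb E\|x_i\|^2)^{1/2}$ and $\operatorname{sd}(x_i)=\operatorname{rms}(x_i-\mathbb Ex_i)$. Both are seminorms, and $\operatorname{rms}(x_i)^2=\|\mathbb Ex_i\|^2+\operatorname{sd}(x_i)^2$. Matrices and higher derivatives carry the operator norm. We write $\log_+=\max\{\log,0\}$.

## 3 Main Results

We state the theorems first and then explain the main steps. All proofs are in the appendices.

### 3.1 Assumptions, Results, and Techniques

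Throughout, $0<\mu\le L$ and $\kappa,\sigma,\sigma_*>0$.

**Assumption 3.1.** Each $f_i$ is twice differentiable, and $\mu I\preceq\nabla^2f_i(w)\preceq LI$ for all $w$.

**Assumption 3.2.** Each $\nabla^2f_i$ is $\kappa$-Lipschitz.

**Assumption 3.3.** $\operatorname{sd}(\nabla f_i(w))\le\sigma$ for all $w$.

These are the assumptions of [2]. The next one is a weakening of Assumption 3.3.

**Assumption 3.4.** $\operatorname{sd}(\nabla f_i(x^*))\le\sigma_*$ at the minimizer $x^*$ of $f$.

Define
$$a=1-\alpha L,\qquad m=\min_{\nu\in[\mu,L]}\nu(1-\alpha\nu)^2 .$$
For $\alpha<1/L$, also set $\chi=\sqrt{\alpha m}/a$. In this range $\nu(1-\alpha\nu)^2$ is log-concave in $\nu$, so
$$m=\min\{\mu(1-\alpha\mu)^2,\ La^2\}\ge\mu a^2,\qquad \chi\le\min\{\sqrt{\alpha L},\ \sqrt{\alpha\mu}/a\}<1 .$$

**Theorem 3.5 (Linear convergence, proof in Appendix B).** *Suppose that Assumptions 3.1–3.3 hold, that $\alpha<1/L$, and that*
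$$q:=(1+2\chi)^2\,\frac{\alpha\kappa\sigma}{m}<1 .$$
*Set $\Lambda=(1-q)\mu a^2/21$, $\lambda=(1-q)m$, and $r=a\sigma\sqrt{1-q}$. Then:*

*(i) $F$ has exactly one critical point, which is its global minimizer, and $\|\nabla F\|^2\ge\Lambda(F-F^*)$ on $\mathbb R^d$.*

*(ii) For every $w(0)$ and $\varepsilon>0$, the MAML ODE reaches $\|\nabla F\|\le\varepsilon$ by time*
$$T(\varepsilon)=\frac1\Lambda\Big(1+2\log_+\frac{\|\nabla F(w(0))\|}{\varepsilon}\Big).$$

*(iii) For all $t\ge T(r)$, we have $\|\nabla F(w(t))\|\le r\,e^{1-\lambda(t-T(r))}$.*

Let
$$\alpha_0=\min\Big\{\frac1L,\ \frac{\mu}{\kappa\sigma}\Big\}.$$
If $\alpha\le\alpha_0/6$, then $q\le0.8$ and $\Lambda\ge\mu/152$. So the running time of [2] holds on this whole range. The exponent in (iii) is optimal up to the factor $1-q$, because a single quadratic task can have $\|\nabla F(w(t))\|=e^{-mt}\|\nabla F(w(0))\|$.

The next theorem shows that the condition on $\alpha\kappa\sigma/m$ is needed.

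**Theorem 3.6 (Lower bounds, proof in Appendix C).** *Suppose that $\mu<L$, $\alpha<1/\mu$, and*
$$(1-\alpha\mu)\,\alpha\kappa\sigma>m .$$
*There are $c,C>0$, depending only on $(\mu,L,\kappa,\sigma,\alpha)$, for which the following hold. Here an instance is a pair of equally likely $C^\infty$ tasks satisfying Assumptions 3.1–3.3.*

*(i) In dimension 2, there is an instance where $F$ has a non-global local minimum. There is also an instance with a trajectory satisfying $\|\nabla F(w(t))\|\ge c(1+t)^{-3/2}$ for all $t\ge0$.*

*(ii) For each $\varepsilon\in(0,c]$, there are an instance of dimension at most $C\log\frac1\varepsilon$ and a point $w(0)$ with $\|\nabla F(w(0))\|\le C$ and $F(w(0))-F^*\le C$, such that $\|\nabla F(w(t))\|>\varepsilon$ for all $t\le c\,\varepsilon^{-2}$.*

*(iii) Let a query return the values and all derivatives of both losses at one point. Suppose a randomized algorithm makes at most $Q$ queries and, on every instance in $\mathbb R^d$, $d\ge2$, outputs a point with $F\le F^*+c$ with probability at least $1/2$. Then $Q\ge\frac12\lfloor e^{(d-1)/784}\rfloor-1$.*

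The exponent in (ii) is tight, since every gradient flow satisfies $\min_{s\le t}\|\nabla F(w(s))\|^2\le(F(w(0))-F^*)/t$. For each $\alpha<1/L$, Theorems 3.5 and 3.6 locate the critical value of $\kappa\sigma$ within a factor $(1+2\chi)^2/(1-\alpha\mu)$. This factor is at most 18 when $L\ge2\mu$.

Under Assumption 3.4 a new obstruction appears. Let
$$\alpha_1=\min\Big\{\frac{4\sqrt\mu}{L^{3/2}},\ \frac{\mu}{\kappa\sigma_*}\Big\},\qquad K=\frac{\mu+L}{2\sqrt{\mu L}},\qquad\theta=\alpha L\Big(3+\frac14\sqrt{\frac L\mu}\Big).$$

**Theorem 3.7 (Variance bounded at one point, proof in Appendix B).** *Suppose that Assumptions 3.1, 3.2, and 3.4 hold, that $\alpha<1/L$, and that $\eta\in(0,1)$. Assume one of the following:*

*(a) $q_*:=\theta+\alpha\kappa\sigma_*/(\mu a)\le1-\eta$;*

*(b) $\alpha\le(1-2\eta)\alpha_1$, and $L/\mu$ exceeds a constant that depends only on $\eta$.*

*Then the conclusions of Theorem 3.5 hold with $\Lambda=\eta^4\mu/65$, $\lambda=\eta\mu a^2$, and $r=\eta a\sigma_*/(2K)$.*

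With $\sigma_*=\sigma$, the bounds (1.2) imply $q_*<0.9$. Hence case (a) alone covers every step size allowed by the main theorem of [2].

**Theorem 3.8 (Proof in Appendix D).** *Suppose that $\mu<L$ and*
$$\frac{4\sqrt\mu}{L^{3/2}}\Big(1-\frac\mu L\Big)^{-3}<\alpha\le\frac1{2L}.$$
*For every $\kappa>0$, there are two tasks on $\mathbb R^2$ that satisfy Assumptions 3.1 and 3.2, share a minimizer, and have the following property. Some trajectory of the MAML ODE converges to a critical point that is not a global minimizer, and $\|\nabla F(w(t))\|\ge c(1+t)^{-2}$ along it for some $c>0$.*

Call $\alpha$ *admissible* for a class of problems if the time bound in Theorem 3.5(ii) holds with a single $\Lambda>0$ for the whole class, in all dimensions. The *threshold* of the class is the infimum of the step sizes that are not admissible.

**Corollary 3.9 (Sharp thresholds, proof in Appendix E).** *Let $\mu<L$. The threshold $\alpha^\star$ under Assumptions 3.1–3.3 satisfies*
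$$\max\Big\{\frac16,\ 1-3(\mu\alpha_0)^{1/4}\Big\}\le\frac{\alpha^\star}{\alpha_0}\le1 .$$
*The threshold $\alpha^{\star\star}$ under Assumptions 3.1, 3.2, and 3.4 satisfies $\frac1{20}\le\alpha^{\star\star}/\alpha_1\le\frac52$. Both ratios tend to 1 as $L/\mu\to\infty$, uniformly in the other parameters.*

The guarantees carry over to discrete time, even though $\nabla F$ need not be globally Lipschitz.

**Theorem 3.10 (Discrete MAML, proof in Appendix B).** *The MAML iterates satisfy*
$$F(w_k)-F^*\le(1-\beta\Lambda/6)^k\,(F(w_0)-F^*)$$
*in each of the following cases:*

*(a) the hypotheses of Theorem 3.5 hold, $\alpha\le1/(4L)$, and $0<\beta\le1/(9L)$;*

*(b) the hypotheses of Theorem 3.5 or 3.7 hold, and $0<\beta\le1/(L+\alpha\kappa U_0)$, where $U_0=\sqrt{2L(F(w_0)-\mathbb E\min f_i)}$.*

In particular, for $\alpha\le\alpha_0/6$ and $\beta=1/(9L)$, MAML reduces the optimality gap by a factor $\varepsilon$ in $O(\frac L\mu\log\frac1\varepsilon)$ iterations from any initialization.

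The convergence proofs track the size of the task gradients after adaptation. At a point $w$, write
$$g_i=\nabla f_i(w),\quad H_i=\nabla^2f_i(w),\quad A_i=I-\alpha H_i,\quad z_i=w-\alpha g_i,\quad u_i=\nabla f_i(z_i),$$
so that $\nabla F=\mathbb E[A_iu_i]$. Set
$$\bar u=\mathbb Eu_i,\qquad U=\operatorname{rms}(u_i),\qquad G=\|\nabla F\| .$$
The quantity $U$ controls both the optimality gap and the negative curvature of $F$. In Sections 3.2 and 3.3, Assumptions 3.1 and 3.2 hold and $\alpha<1/L$.

### 3.2 Large Gradient Phase: Gradient Domination via Interpolation

The analysis in [2] uses $\|\nabla f\|^2$ as a Lyapunov function, and this is where the restriction $\alpha\lesssim\mu/L^2$ enters. We use $F-F^*$ and bound it as follows.

**Lemma 3.11 (Proof in Appendix A).** *For all $w,w'$,*
$$F(w)-F(w')\le\frac{\|\bar u(w)\|^2}{2\mu}+\alpha U(w)\big(\operatorname{sd}(\nabla f_i(w))+\operatorname{sd}(\nabla f_i(w'))\big).$$

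It remains to bound $U$ in terms of $G$. When $\alpha L$ is close to 1, the matrices $A_i$ are far from the identity, so $\nabla F$ is not a small perturbation of $\nabla f$. However, Assumptions 3.2 and 3.3 together force the task Hessians to be close to *each other*, and this is enough.

**Lemma 3.12 (Proof in Appendix A).** *Under Assumption 3.3, $\operatorname{sd}(\nabla^2f_i(w)v)\le\sqrt{2\kappa\sigma}\,\|v\|$ for all $w,v$. If in addition $q<1$, then*
$$U\le(1+2\chi)\sqrt{\sigma^2+G^2/a^2}.$$

These two lemmas give the Polyak–Łojasiewicz inequality wherever $G\ge r$.

### 3.3 Small Gradient Phase: Unique Global Minimum via Basins of Attraction

Our assumptions do not make $F$ twice differentiable, so we state the curvature bound with difference quotients.

**Lemma 3.13 (Proof in Appendix A).** *For every $w$,*
$$\liminf_{h\to0}\frac{\langle\nabla F(w+h)-\nabla F(w),h\rangle}{\|h\|^2}\ge\ell(w):=\max\big\{\mu a^2-\alpha\kappa U,\ \ m-(1+2\chi)\alpha\kappa U\big\}.$$

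To prove uniqueness, [2] encloses the critical points in a convex set on which $F$ is strongly convex. That enclosure costs a factor $\sqrt{L/\mu}$. A standard connectedness argument avoids it.

**Lemma 3.14 (Proof in Appendix A).** *Let $\lambda,r>0$, and suppose that $\ell\ge\lambda(1-\frac{G}{2r})$ wherever $G\le r$. Then $F$ has exactly one critical point $\widehat w$, which is its global minimizer. Every trajectory with $G(w(0))\le r$ satisfies*
$$G(w(t))\le e^{1-\lambda t}G(w(0)),\qquad F(w(0))-F^*\le G(w(0))^2/\lambda .$$

### 3.4 Beyond the Threshold: Hard Landscapes via Embedding

Past the threshold, the third derivatives of two tasks can cancel the curvature of $F$ along a hyperplane. A small further perturbation then writes a prescribed function into $F$.

**Lemma 3.15 (Embedding, proof in Appendix C).** *Assume the hypotheses of Theorem 3.6 and fix $C_0\ge1$. There are $\rho,c_0>0$ and $F_0\in\mathbb R$, depending only on $(\mu,L,\kappa,\sigma,\alpha,C_0)$, with the following property. Let $n\ge1$, and let $\phi:\mathbb R^n\to[-1,0]$ be $C^\infty$ with $\|D^j\phi\|\le C_0$ for $j=1,2,3$. Then there is an instance $f_\pm$ on $\mathbb R\times\mathbb R^n$ such that:*

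*(i) $F$ is coercive and even in the first coordinate, and $F(0,\rho Y)=F_0+c_0\phi(Y)$ for $\|Y\|\le2$;*

*(ii) $F(x,\rho Y)\ge F_0+c_0(\phi(Y)-\frac18)$ for all $x,Y$;*

*(iii) $f_\pm(x,\rho Y)$ depends on $\phi$ only through the value $\phi(Y)$.*

Each part of Theorem 3.6 follows from a choice of $\phi$.

## 4 Conclusions

We have identified the inner step sizes up to which the MAML ODE converges linearly on strongly convex tasks. The threshold is of order $\min\{1/L,\mu/(\kappa\sigma)\}$ under a global variance bound, and of order $\min\{4\sqrt\mu/L^{3/2},\mu/(\kappa\sigma_*)\}$ under a bound at one point. Both expressions become exact as the condition number grows. At a fixed condition number, a constant-factor gap remains. We have not treated several inner steps or sampled gradients.

## Appendix A. Proofs of the Lemmas for the Two Phases

We often write $\nabla f_i(w')-\nabla f_i(w)=\widehat H_i(w'-w)$, where $\widehat H_i$ is the average of $\nabla^2f_i$ over the segment in question. Its spectrum lies in $[\mu,L]$. In particular $u_i=(I-\alpha\widehat H_i)g_i$, so
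$$\max\{\|\nabla f(w)\|,\ \operatorname{sd}(g_i)\}\le\operatorname{rms}(g_i)\le U/a.\tag{A.1}$$

**Proof of Lemma 3.11.** Let $\Delta_i=z_i(w')-z_i(w)$. Strong convexity and Cauchy–Schwarz give
$$F(w')-F(w)\ge\mathbb E\langle u_i,\Delta_i\rangle+\frac\mu2\mathbb E\|\Delta_i\|^2\ge\langle\bar u,\mathbb E\Delta_i\rangle+\frac\mu2\|\mathbb E\Delta_i\|^2-U\operatorname{sd}(\Delta_i).$$
The first two terms on the right sum to at least $-\|\bar u\|^2/(2\mu)$. Also, $\operatorname{sd}(\Delta_i)\le\alpha\operatorname{sd}(\nabla f_i(w))+\alpha\operatorname{sd}(\nabla f_i(w'))$. ∎

**Proof of Lemma 3.12.** For a unit vector $v$ and $s>0$, Taylor's theorem gives
$$\big\|2sH_iv-\nabla f_i(w+sv)+\nabla f_i(w-sv)\big\|\le\kappa s^2 .$$
Hence $\operatorname{sd}(H_iv)\le\sigma/s+\kappa s/2$. Choosing $s=\sqrt{2\sigma/\kappa}$ proves the first claim.

Set $\gamma=\alpha\sqrt{2\kappa\sigma}/a$. We bound the mean and the spread of $u_i$ separately. With $H=\mathbb EH_i$,
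$$(I-\alpha H)\bar u=\nabla F+\alpha\,\mathbb E[(H_i-H)u_i].$$
For unit $v$, we have $\langle v,\mathbb E[(H_i-H)u_i]\rangle\le\operatorname{sd}(H_iv)\,U$. Therefore
$$\|\bar u\|\le G/a+\gamma U.\tag{A.2}$$

Next, let $\bar z=w-\alpha\nabla f(w)$, so that $z_i=\bar z-\alpha(g_i-\nabla f(w))$. Averaging the Hessian between $\bar z$ and $z_i$ gives
$$u_i=\nabla f(w)+(I-\alpha\widehat H_i)(g_i-\nabla f(w))+\big(\nabla f_i(\bar z)-\nabla f_i(w)\big).$$
The first term does not depend on $i$, and the second has rms at most $\sigma$. Integrating the first claim from $w$ to $\bar z$ shows that the third has sd at most $\alpha\sqrt{2\kappa\sigma}\|\nabla f(w)\|$, which is at most $\gamma U$ by (A.1). Thus
$$\operatorname{sd}(u_i)\le\sigma+\gamma U.\tag{A.3}$$

By (A.2), (A.3), and the triangle inequality in $\mathbb R^2$,
$$U\le\sqrt{\sigma^2+G^2/a^2}+\sqrt2\,\gamma U .$$
Finally, $\sqrt2\gamma=2\chi\sqrt{\alpha\kappa\sigma/m}\le2\chi/(1+2\chi)$ because $q<1$. Rearranging proves the second claim. ∎

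**Proof of Lemma 3.13.** Let $H_i'=\nabla^2f_i(z_i)$. The map $w\mapsto u_i$ is $C^1$ with Jacobian $H_i'A_i$. Hence
$$\nabla F(w+h)-\nabla F(w)=\mathbb E[A_iH_i'A_i]h+\mathbb E\big[(A_i(w+h)-A_i(w))u_i(w+h)\big]+o(\|h\|).$$
The middle term has norm at most $\alpha\kappa(U+o(1))\|h\|$.

For a unit vector $v$, put $S=\operatorname{rms}\big((H_i')^{1/2}A_iv\big)$, so that $S^2=v^\top\mathbb E[A_iH_i'A_i]v$. Clearly $S^2\ge\mu a^2$, which gives the first bound.

For the second, write $A_i=(I-\alpha H_i')+\alpha(H_i'-H_i)$. The definition of $m$ gives $\|(H_i')^{1/2}(I-\alpha H_i')v\|\ge\sqrt m$. Also $\|H_i'-H_i\|\le\alpha\kappa\|g_i\|$. By (A.1),
$$S\ge\sqrt m-\alpha^2\kappa\sqrt L\,U/a .$$
It follows that
$$S^2\ge2\sqrt m\,S-m\ge m-2\chi\sqrt{\alpha L}\;\alpha\kappa U\ge m-2\chi\,\alpha\kappa U .$$
Subtracting the contribution $\alpha\kappa U$ of the middle term gives the second bound. ∎

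**Proof of Lemma 3.14.** The field $\nabla F$ is locally Lipschitz. The function $F$ is coercive, because $\|z_i(w)-z_i(0)\|\ge a\|w\|$. So $F$ attains its minimum, and trajectories exist and are unique for all $t\ge0$.

The map $t\mapsto\nabla F(w(t))$ is locally Lipschitz. At a time where it is differentiable, apply Lemma 3.13 with $h=w(t+s)-w(t)$ and let $s\to0$. This gives
$$\frac{d}{dt}G^2\le-2\ell\,G^2\quad\text{for almost every }t.\tag{A.4}$$
The function $\ell$ is continuous and at least $\lambda/2$ on the closed set $\{G\le r\}$. That set is therefore forward invariant, and a trajectory starting in it satisfies
$$G(w(t))\le e^{-\lambda t/2}G(w(0)).\tag{A.5}$$
Along this trajectory, $\int_0^t\ell\ge\lambda t-\frac\lambda{2r}\int_0^\infty G\ge\lambda t-1$. Using (A.4) again gives the stated decay bound.

Every trajectory enters $\{G\le r\}$, since $\int_0^\infty G^2\le F(w(0))-F^*$. By (A.5), it then has finite length and converges to a critical point.

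Let $\widehat w$ be any critical point, and take a ball around it on which $G\le r$. Integrating Lemma 3.13 along radii gives $\langle\nabla F(w),w-\widehat w\rangle\ge\frac\lambda2\|w-\widehat w\|^2$ on the ball. So all trajectories in the ball converge to $\widehat w$. By continuous dependence on initial data, the basin of attraction of $\widehat w$ is open.

The basins are thus disjoint, non-empty open sets that cover $\mathbb R^d$. Since $\mathbb R^d$ is connected, there is only one critical point, and it is the global minimizer. Finally, if $G(w(0))\le r$, then (A.5) gives $F(w(0))-F^*=\int_0^\infty G^2\le G(w(0))^2/\lambda$. ∎

## Appendix B. Proofs of Linear Convergence

**Proof of Theorem 3.5.** Lemmas 3.12 and 3.13 give
$$\ell\ge m-qm\sqrt{1+\frac{G^2}{a^2\sigma^2}}\ge(1-q)m-\frac{mG^2}{2a^2\sigma^2}=\lambda\Big(1-\frac{G^2}{2r^2}\Big).$$
So Lemma 3.14 applies. It gives uniqueness of the critical point, and it gives $G^2\ge\lambda(F-F^*)\ge\Lambda(F-F^*)$ wherever $G\le r$.

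Now let $G\ge r$, and put $S^2=\sigma^2+G^2/a^2$. Then $S^2\le2G^2/((1-q)a^2)$ and $\|\bar u\|\le U\le3S$. Lemma 3.11 with $w'=\widehat w$, together with $\alpha<1/\mu$, yields
$$F-F^*\le\frac{9S^2}{2\mu}+6\alpha S^2\le\frac{21\,G^2}{(1-q)\mu a^2}.$$
This proves (i).

By (i), $F(w(t))-F^*\le e^{-\Lambda t}G(w(0))^2/\Lambda$. Since $\int_t^{t+1/\Lambda}G^2\le F(w(t))-F^*$, at some time in $[t,t+1/\Lambda]$ we have $G^2\le e^{-\Lambda t}G(w(0))^2$. Taking $t=T(\varepsilon)-1/\Lambda$ proves (ii). Part (iii) follows from (ii) with $\varepsilon=r$ and Lemma 3.14. ∎

**Proof of Theorem 3.7.** Put $\delta=\mu/L$. In case (b), $\alpha L\le4\sqrt\delta$ and $\theta\le1-2\eta+12\sqrt\delta$. So in both cases we have $\theta\le1-\eta$. Since $K^2\le L/\mu$, it follows that $\alpha L\le1/3$, $a\ge2/3$, and $\alpha LK\le4$.

*Step 1: a global bound on $U$.* Each $A_i$ lies within $\alpha(L-\mu)/2$ of $(1-\alpha\frac{L+\mu}2)I$. Hence
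$$a\|\bar u\|\le G+\tfrac12\alpha(L-\mu)U.\tag{B.1}$$
Let $v_i=u_i-\nabla f_i(x^*)$, $V=\operatorname{rms}(v_i)$, and $\xi=\mathbb Ez_i-x^*$. Then $\mathbb Ev_i=\bar u$ and $|U-V|\le\sigma_*$. Apply (2.1) to $f_i$ at $z_i$ and $x^*$, and average. Since $\operatorname{sd}(z_i)\le\alpha U/a$, we get
$$\mu L\|\xi\|^2+V^2\le(\mu+L)\langle\bar u,\xi\rangle+2\alpha L\,VU/a.\tag{B.2}$$
For any $s\ge0$, we have $(\mu+L)s\|\xi\|-\mu L\|\xi\|^2\le K^2s^2$. Taking $s=\|\bar u\|$ gives $V^2\le K^2\|\bar u\|^2+2\alpha LVU/a$. Therefore
$$U\le\sigma_*+V\le\sigma_*+K\|\bar u\|+2\alpha LU/a .$$
Multiply by $a$, insert (B.1), and use $K(L-\mu)/2\le\frac L4\sqrt{L/\mu}$. The result is
$$(1-\theta)U\le a\sigma_*+KG.\tag{B.3}$$

*Step 2: small gradients.* We claim that wherever $G\le r$,
$$\mu a^2-\alpha\kappa U\ge\mu a^2\Big(\eta-\frac{KG}{a\sigma_*}\Big)=\lambda\Big(1-\frac G{2r}\Big).\tag{B.4}$$
In case (a), inequality (B.3) gives
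$$\frac{\alpha\kappa U}{\mu a^2}\le\frac{q_*-\theta}{1-\theta}\Big(1+\frac{KG}{a\sigma_*}\Big).$$
The claim follows because $(q_*-\theta)/(1-\theta)\le q_*\le1-\eta$.

In case (b) we first sharpen (B.3). Implied constants below depend only on $\eta$. Since $G\le r\le\sqrt\delta\,\sigma_*$, inequality (B.3) gives $U,V=O(\sigma_*)$. Also,
$$\|\nabla f(w)\|\le G+\operatorname{rms}(A_iu_i-g_i)\le G+2\alpha LU/a=O(\sqrt\delta\,\sigma_*).$$
Let $y=w-x^*$, so that $\|y\|\le\|\nabla f(w)\|/\mu$. Convexity of $f$ and Taylor's theorem give
$$0\le\langle\nabla f(w-\sqrt\delta\,y),y\rangle\le\|\nabla f(w)\|\|y\|-\sqrt\delta\;y^\top\nabla^2f(w)y+\tfrac12\kappa\delta\|y\|^3 .$$
Since $H_i^2\preceq LH_i$, it follows that
$$(\alpha L)^2\operatorname{rms}(H_iy)^2\le\alpha^2L^3\,y^\top\nabla^2f(w)y=O\Big(\frac{\alpha^2L^3\sqrt\delta\,\sigma_*^2}{\mu}+\frac{\alpha^2L^3\kappa\delta^2\sigma_*^3}{\mu^3}\Big)=O(\sqrt\delta\,\sigma_*^2).$$
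The last step uses $\alpha L\le4\sqrt\delta$ and $\alpha\kappa\sigma_*\le\mu$. Because $\xi=y-\alpha\nabla f(w)$, we obtain $\alpha L\operatorname{rms}(H_i\xi)=O(\delta^{1/4}\sigma_*)$.

Now $\bar u=\nabla F+\alpha\mathbb E[H_iu_i]$, so $\langle\bar u,\xi\rangle\le G\|\xi\|+\alpha U\operatorname{rms}(H_i\xi)$. Inserting this in (B.2) and taking $s=G$ as in Step 1 gives $V^2\le K^2G^2+O(\delta^{1/4}\sigma_*^2)$. Hence
$$\alpha\kappa U\le(1-2\eta)\,\mu\,\big(1+O(\delta^{1/8})+KG/\sigma_*\big).$$
Since $a\ge1-4\sqrt\delta$, this implies (B.4) once $\delta$ is small enough in terms of $\eta$.

By (B.4) and Lemma 3.13, Lemma 3.14 applies in both cases. Since $\lambda\ge\Lambda$, conclusion (i) holds on $\{G\le r\}$.

*Step 3: large gradients.* Let $G=G(w)\ge r$. By (B.3), both $U(w)$ and $U(\widehat w)$ are at most $\bar U:=3KG/\eta^2$. By (B.1), $\|\bar u(w)\|\le\frac{21}2G/\eta^2$. Lemma 3.11 and (A.1) give
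$$F(w)-F^*\le\frac{441\,G^2}{8\mu\eta^4}+\frac{2\alpha\bar U^2}{a}\le\Big(\frac{441}8+9\Big)\frac{G^2}{\mu\eta^4}\le\frac{G^2}\Lambda .$$
This proves (i). Parts (ii) and (iii) follow as in the previous proof. ∎

**Proof of Theorem 3.10.** We have $z_i(w+h)-z_i(w)=(I-\alpha\widehat H_i)h$, where $\|\widehat H_i-H_i\|\le\min\{\kappa\|h\|/2,L\}$. Smoothness of $f_i$ then gives
$$F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\frac L2\|h\|^2+\alpha U\|h\|\min\Big\{\frac{\kappa\|h\|}2,L\Big\}.$$
Take $h=-\beta\nabla F(w)$.

In case (a), $\chi\le1/2$, so $U\le2\sigma+2G/a$ by Lemma 3.12. Use the first entry of the minimum with $2\sigma$ and the second with $2G/a$. Since $\alpha\kappa\sigma\le m\le L$, the last term is at most $L\beta^2G^2+\frac23\beta G^2$. So $F$ decreases by at least $\beta G^2(\frac13-\frac32\beta L)\ge\beta G^2/6$.

In case (b), the bound $\|u_i\|^2\le2L(f_i(z_i)-\min f_i)$ gives $U\le U_0$ whenever $F(w)\le F(w_0)$. By induction, each step decreases $F$ by at least $\beta G^2/2$.

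In both cases the result follows from $G^2\ge\Lambda(F-F^*)$. ∎

## Appendix C. Proof of Theorem 3.6

Fix a non-increasing $C^\infty$ function $\zeta_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $\delta\in(0,1)$ and $R>0$, define the logarithmic cutoff
$$\zeta(w)=\zeta_0\big(1+\delta\log(\|w\|/R)\big),\qquad\zeta(0)=1.$$
It equals 1 for $\|w\|\le Re^{-1/\delta}$ and 0 for $\|w\|\ge R$. By the chain rule,
$$\|D^j\zeta(w)\|\le C_1\delta\,\|w\|^{-j},\qquad j=1,2,3,\tag{C.1}$$
where $C_1$ is independent of $\delta$, $R$, and the dimension.

**Proof of Lemma 3.15.** By continuity, we can choose $\mu',\nu\in(\mu,L)$ and $\sigma'\in(0,\sigma)$, with $\alpha\mu'<1$ and $\alpha\nu\ne1$, such that the positive numbers
$$m_1=\mu'(1-\alpha\mu')^2,\qquad m_2=\nu(1-\alpha\nu)^2,\qquad s=\alpha\sigma'(1-\alpha\mu')$$
satisfy $\kappa':=m_2/s<\kappa$.

*Step 1: the tasks.* Write $w=(x,y)\in\mathbb R\times\mathbb R^n$ and $\Sigma=\operatorname{diag}(\mu',\nu I_n)$. Define
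$$f_\pm(w)=\tfrac12w^\top\Sigma w\pm\big(\sigma'x+h(w)\big).$$
The function $h$, built in Steps 2 and 3, will be $C^\infty$, odd in $x$, and supported in $\{\|w\|\le R\}$, with $\|D^3h\|\le\kappa$. Integrating inward from the boundary of the ball then gives $\|D^jh\|\le\kappa R^{3-j}$ for $j=0,1,2$.

Let $x_0=\alpha\sigma'/2$. Choose $R$ so small that $\mu'\pm\kappa R$ and $\nu\pm\kappa R$ lie in $[\mu,L]$, and
$$\sigma'+\kappa R^2\le\sigma,\qquad R+\alpha\kappa R^2<x_0,\qquad\kappa R^3\le m_1x_0^2/2 .$$
Then Assumptions 3.1–3.3 hold.

The adapted points are $z_\pm=(I-\alpha\Sigma)w\mp\alpha(\sigma'e_1+\nabla h(w))$, where $e_1$ is the first basis vector. Expanding, with $F_0=\frac12\alpha^2\mu'\sigma'^2-\alpha\sigma'^2$, gives
$$F=F_0+\frac{m_1}2x^2+\frac{m_2}2\|y\|^2-s\,\partial_xh+\frac{\alpha^2}2\nabla h^\top\Sigma\nabla h+\frac{h(z_+)-h(z_-)}2.\tag{C.2}$$
So $F$ is coercive. It is even in $x$, because $f_-(x,y)=f_+(-x,y)$. We distinguish two regions.

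- If $|x|>x_0$, then $\nabla h(w)=0$ and $F\ge F_0+m_1x_0^2/2-\kappa R^3\ge F_0$. So (ii) holds there.
- If $|x|\le x_0$, the first coordinate of $z_\pm$ has modulus at least $x_0-\alpha\kappa R^2>R$. So the last term of (C.2) vanishes.

*Step 2: cancelling the curvature.* Let $P(w)=x\|y\|^2/2-x^3/6$. Its Hessian
$$\nabla^2P(w)=\begin{pmatrix}-x&y^\top\\y&xI_n\end{pmatrix}$$
is linear in $w$, and its eigenvalues lie in $\{\|w\|,-\|w\|,x\}$. Hence $\|D^jP(w)\|\le\|w\|^{3-j}$ for $0\le j\le3$.

Put $h_0=\kappa'P\zeta$. The product rule and (C.1) give $\|D^3h_0\|\le\kappa'(1+7C_1\delta)$. Moreover, $|P|\le|x|\|w\|^2/2$, and $|\partial_x\zeta|\le C_1\delta|x|/\|w\|^2$ because $\zeta$ is radial. Thus $\partial_xh_0\le\frac{\kappa'}2(\|y\|^2+C_1\delta x^2)$. Fix $\delta$ so small that $\kappa'(1+7C_1\delta)<\kappa$ and $m_2C_1\delta\le m_1$. Then
$$s\,\partial_xh_0\le\frac{m_1}2x^2+\frac{m_2}2\|y\|^2.\tag{C.3}$$

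*Step 3: inserting $\phi$.* Let $J$ be the inverse near 0 of the map $t\mapsto t-\frac{\alpha^2\mu'}{2s}t^2$. Write $J(t)=t+t^2J_2(t)$, where $J_2$ is $C^\infty$ near 0. For small $\tau,\rho\in(0,1)$, use the coordinates $(X,Y)=w/\rho$. For $\|Y\|<4$, define
$$Z=\frac{\kappa'}2\|Y\|^2-\tau\phi(Y),\qquad\Psi(Y)=\rho^{-2}J(\rho^2Z)-\frac{\kappa'}2\|Y\|^2=-\tau\phi(Y)+\rho^2Z^2J_2(\rho^2Z).$$
With $\omega=\zeta_0(X^2+\|Y\|^2-4)$, set
$$h_1(w)=\rho^3X\,\omega\,\Psi(Y),\qquad h=h_0+h_1 .$$
The function $h_1$ is odd in $x$, and we extend it by zero outside $\{\|w\|\le3\rho\}$.

The function $\partial_X(X\omega)$ is bounded and at most 1, and $-\tau\phi\ge0$. So for small $\rho$,
$$\|D^3h_1\|\le C_2(\tau+\rho^2),\qquad\partial_xh_1\le-\tau\rho^2\phi(Y)+C_2\rho^4,\tag{C.4}$$
where $C_2$ depends on $C_0$ and the constants already fixed, but not on $n,\phi,\tau,\rho$. Choose $\tau$, and then $\rho$, so small that
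$$\kappa'(1+7C_1\delta)+C_2(\tau+\rho^2)\le\kappa,\qquad C_2\rho^2\le\tau/8,\qquad3\rho\le Re^{-1/\delta}.$$
Then $h$ meets the requirements of Step 1. Set $c_0=s\tau\rho^2$.

At $x=0$ with $\|Y\|\le2$, we have $\nabla h=J(\rho^2Z)\,e_1$. By (C.2) and the definition of $J$,
$$F(0,\rho Y)=F_0+\frac{m_2}2\rho^2\|Y\|^2-s\rho^2Z=F_0+c_0\phi(Y).$$
This proves (i). For $|x|\le x_0$, property (ii) follows from (C.2)–(C.4). Property (iii) holds by construction. ∎

We also need nearly orthogonal vectors. If $n\ge784\log N$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with
$$|\langle v_j,v_k\rangle|\le1/14\qquad(j\ne k).\tag{C.5}$$
Indeed, draw them independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, each pair violates (C.5) with probability at most $2e^{-n/392}$, and a union bound finishes the argument.

**Lemma C.1.** *There are absolute constants $C_0,c_2>0$ with the following property. For every integer $N\ge8$ and $n=\lceil784\log N\rceil$, there is a function $\phi$ as in Lemma 3.15 whose gradient flow has a trajectory with $\|Y(t)\|<2$ and $\|\nabla\phi(Y(t))\|\ge c_2/N$ for $0\le t\le c_2N^2$.*

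*Proof.* Extend the vectors in (C.5) by $v_{j+N}=v_j$. Let $b(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and $b(s)=0$ otherwise. Define the $N$-periodic curve
$$\Gamma(s)=\sum_{j\in\mathbb Z}b(s-j)\,v_j .$$
At most four terms are non-zero for each $s$. By Gershgorin's theorem, the Gram matrix of any eight of $v_1,\dots,v_N$ has spectrum in $[\frac12,\frac32]$. So $\|\Gamma\|\le\sqrt6\,e^{-1/4}<2$, and the first four derivatives of $\Gamma$ are bounded by absolute constants.

Consider the map $s\mapsto(b(s-j))_{j\in\mathbb Z}\in\ell^2$. Its derivative never vanishes. It is injective, since it determines the distances from $s$ to two consecutive integers. It commutes with integer shifts, and its values at arguments at least 4 apart have disjoint supports. Compactness and the Gram bound therefore give an absolute constant $c_1>0$ with
$$\|\Gamma(s)-\Gamma(s')\|\ge c_1\min\{1,|s-s'|\}\qquad\text{for }|s-s'|\le N/2.\tag{C.6}$$
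Here the indices involved are distinct modulo $N$ because $N\ge8$. In particular, $\|\Gamma'\|\ge c_1$.

Let $\rho_0<c_1/2$ be a small absolute constant, and suppose that $\|Y-\Gamma(s_0)\|<\rho_0$. By (C.6), every $s$ with $\|Y-\Gamma(s)\|<\rho_0$ lies within $2\rho_0/c_1$ of $s_0$ modulo $N$. On that interval, if $\rho_0$ is small enough,
$$\frac{d^2}{ds^2}\,\frac12\|Y-\Gamma(s)\|^2=\|\Gamma'(s)\|^2-\langle Y-\Gamma(s),\Gamma''(s)\rangle\ge\frac{c_1^2}2 .$$
So $Y$ has a unique nearest point $\Gamma(S(Y))$ on the curve, with $S(Y)\in\mathbb R/N\mathbb Z$. By the implicit function theorem, $S$ is $C^\infty$ on the $\rho_0$-neighborhood of the curve, and
$$\nabla S=\frac{\Gamma'(S)}{\|\Gamma'(S)\|^2-\langle Y-\Gamma(S),\Gamma''(S)\rangle}.$$
Differentiating this formula twice shows that the first three derivatives of $S$ are bounded by absolute constants.

On this neighborhood, define
$$\phi(Y)=-\sin^2\Big(\frac{\pi S(Y)}N\Big)\,\zeta_0\Big(\frac{2\|Y-\Gamma(S(Y))\|^2}{\rho_0^2}\Big),$$
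and set $\phi=0$ elsewhere. Then $\phi$ has the required bounds. On the curve,
$$\nabla\phi(\Gamma(s))=-\frac\pi N\sin\Big(\frac{2\pi s}N\Big)\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2}.$$
The gradient is tangent to the curve, so the flow from $\Gamma(N/8)$ stays on it, with $0\le\dot s\le\pi/(Nc_1^2)$. Reaching $s=3N/8$ takes time at least $c_1^2N^2/(4\pi)$. Until then, $\|\nabla\phi\|\ge\pi/(\sqrt2\,N\sup\|\Gamma'\|)$. ∎

**Proof of Theorem 3.6.** We apply Lemma 3.15 with an absolute constant $C_0$ large enough for all the functions below. Since $F$ is even in $x$, we have $\partial_xF=0$ on $\{x=0\}$. So if $Y(t)$ is a gradient flow trajectory of $\phi$ in $\{\|Y\|<2\}$, then
$$w(t)=\big(0,\ \rho\,Y(c_0t/\rho^2)\big)\ \text{ solves (1.1), with }\ \|\nabla F\|=\frac{c_0}\rho\|\nabla\phi\|.\tag{C.7}$$
For a unit vector $v$, let $\phi_v(Y)=-\zeta_0(4\|Y-v\|^2)$. It equals $-1$ at $v$ and vanishes where $\|Y-v\|\ge\frac12$.

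(i) Take $n=1$ and $\phi=\phi_{1}+\frac12\phi_{-1}$. Then $F^*\le F_0-c_0$. By coercivity, $F$ attains its minimum over the strip $\{|Y+1|\le\frac12\}$. On the boundary of the strip, $F\ge F_0-c_0/8$, while $F(0,-\rho)=F_0-c_0/2$. So the minimizer is interior and is a local minimizer of $F$. Its value is at least $F_0-\frac58c_0>F^*$.

For the second claim, take $\phi(Y)=(Y^4-1)\,\zeta_0(4Y^2-1)$. The flow from $1/2$ is $Y(t)=(4+8t)^{-1/2}$, and $|\phi'|=4(4+8t)^{-3/2}$ along it. Now use (C.7).

(ii) Use Lemma C.1 with $N=\lfloor c_0c_2/(2\rho\varepsilon)\rfloor$, which is at least 8 for small $\varepsilon$. By (C.7), $\|\nabla F\|\ge2\varepsilon$ up to time $c_2N^2\rho^2/c_0=\Omega(\varepsilon^{-2})$. Initially, $\|\nabla F\|\le c_0C_0/\rho$ and $F-F^*\le\frac98c_0$.

(iii) Let $n=d-1$ and $N=\lfloor e^{n/784}\rfloor$, and take the vectors in (C.5). The closed balls $B_j$ of radius $1/2$ around the $v_j$ are disjoint. For $\phi=\phi_{v_j}$, we have $F^*\le F_0-c_0$. By Lemma 3.15(ii), every point with $F\le F^*+c_0/2$ then has $Y\in B_j$. By Lemma 3.15(iii), a query with $Y\notin B_j$ receives the same answer as for $\phi=0$.

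Fix the random seed of the algorithm and run it on the instance $\phi=0$. Its queries and its output meet at most $Q+1$ of the balls. For every other $j$, the run on $\phi_{v_j}$ is identical, and it fails. So the success probability, averaged over $j$, is at most $(Q+1)/N$. This gives $Q\ge N/2-1$. ∎

## Appendix D. Proof of Theorem 3.8

*Step 1: two angles whose sum exceeds a right angle.* Consider a symmetric $2\times2$ matrix with eigenvalues $0<p_1<p_2$. It turns the vector with eigenbasis coordinates $(\sqrt{p_2},\sqrt{p_1})$ through an acute angle with tangent $(p_2-p_1)/(2\sqrt{p_1p_2})$. This is the extremal case of the Kantorovich inequality. By orthogonal conjugation, we can make this vector parallel to $e_2=(0,1)$ and choose the direction of the turn.

Pick symmetric matrices $H$ and $H_0$, each with eigenvalues $\mu$ and $L$, so that $H(I-\alpha H)$ and $I-\alpha H_0$ turn $e_2$ in this way in opposite directions. The product of the two tangents is
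$$\frac{\alpha(L-\mu)^2(1-\alpha L-\alpha\mu)}{4\sqrt{\mu L}\,(1-\alpha L)(1-\alpha\mu)}\ge\frac{\alpha L^{3/2}}{4\sqrt\mu}\Big(1-\frac\mu L\Big)^3>1,$$
where the first inequality uses $\alpha/(1-\alpha L)\le1/L$. The two angles therefore sum to more than $\pi/2$, and
$$\big\langle(I-\alpha H_0)e_2,\ H(I-\alpha H)e_2\big\rangle<0.\tag{D.1}$$
After a small perturbation, (D.1) still holds and both spectra lie in the open interval $(\mu,L)$.

*Step 2: the tasks.* Take the cutoff $\zeta$ of Appendix C with $R<\alpha\mu$. For $\vartheta\in[0,1]$, define two equally likely tasks by
$$f_+(w)=\tfrac12w^\top Hw+\tfrac\vartheta2\,\zeta(w-e_2)\,(w-e_2)^\top(H_0-H)(w-e_2),\qquad f_-(x,y)=f_+(-x,y).$$
By (C.1), $\nabla^2f_+$ lies within $O(\delta L)$ of a convex combination of $H$ and $H_0$. So Assumption 3.1 holds for small $\delta$, uniformly in $\vartheta$. Both tasks are minimized at 0, and $F^*=F(0)=0$. The function $F$ is even in $x$, so the axis $\{x=0\}$ is invariant under the flow.

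Let $p_\vartheta(y)=\partial_yF(0,y)$. It is jointly continuous in $(\vartheta,y)$ and has the following properties.

- For $y>0$, we have $p_0(y)=y\,e_2^\top H(I-\alpha H)^2e_2>0$.
- For $0\le y\le\frac12$ and for $y\ge3$, we have $p_\vartheta(y)=p_0(y)$. Indeed, $R<1/2$, so neither $ye_2$ nor $y(I-\alpha H)e_2$ lies within distance $R$ of $e_2$.
- The value $p_1(1)$ equals the left side of (D.1). Indeed, for $\vartheta=1$ we have $\nabla f_+(e_2)=He_2$ and $\nabla^2f_+(e_2)=H_0$, and $\|\alpha He_2\|>R$.

By the intermediate value theorem, some $\vartheta$ has $\min_{[1/2,3]}p_\vartheta=0$. Fix it and write $p=p_\vartheta$. Then $p\ge0$ on $[0,\infty)$, and $p$ has a largest zero $y_0\in(\frac12,3)$. The trajectory from $(0,3)$ converges to the critical point $(0,y_0)$, where $F=\int_0^{y_0}p>0=F^*$.

*Step 3: the rate.* Choose $M$ with $|p''|\le M$ and $|p'|\le M/2$ on $[0,\infty)$. For $y\ge\frac12$, Taylor's theorem gives
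$$0\le p\big(y-p'(y)/M\big)\le p(y)-\frac{p'(y)^2}{2M}.$$
This is Glaeser's inequality $|p'|\le\sqrt{2Mp}$. Along the trajectory, $G=p(y(t))$ therefore satisfies $\dot G=-p'G\ge-\sqrt{2M}\,G^{3/2}$. Hence
$$G(t)\ge\big(G(0)^{-1/2}+t\sqrt{M/2}\big)^{-2}.$$

Finally, the tasks have bounded third derivatives. Replacing $f_\pm$ by $s^2f_\pm(\cdot/s)$ preserves Assumption 3.1, multiplies trajectories and gradients by $s$, and divides third derivatives by $s$. For large $s$, Assumption 3.2 holds as well. ∎

## Appendix E. Proof of Corollary 3.9

*The threshold $\alpha^\star$.* If $\alpha\le\alpha_0/6$, then $\chi\le1/\sqrt6$ and $m\ge\frac{25}{36}\mu$. Hence $q\le0.8$, and $\alpha$ is admissible by Theorem 3.5.

Next, suppose that $\eta:=3(\mu\alpha_0)^{1/4}<1$ and $\alpha\le(1-\eta)\alpha_0$. Replace $L$ by $1/\alpha_0\ge L$, which only enlarges the class. Then $a\ge\eta$ and $\alpha\mu\le\mu/L=\eta^4/81$. It follows that $\chi\le\eta/9$ and $La^2\ge\mu$, and so $m\ge\mu(1-2\eta/81)$. Therefore
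$$q\le\frac{(1+2\eta/9)^2(1-\eta)}{1-2\eta/81}\le\frac{1-\eta/2}{1-2\eta/81}<1,$$
and $\alpha$ is admissible.

Conversely, let $\alpha=\alpha_0$, which is less than $1/\mu$. If $\alpha_0=1/L$, then $m=0$. If $\alpha_0=\mu/(\kappa\sigma)$, then
$$(1-\alpha\mu)\alpha\kappa\sigma=\mu(1-\alpha\mu)>\mu(1-\alpha\mu)^2\ge m .$$
In both cases Theorem 3.6 applies, so $\alpha_0$ is not admissible. Since $\mu\alpha_0\le\mu/L$, the ratio $\alpha^\star/\alpha_0$ tends to 1.

*The threshold $\alpha^{\star\star}$.* If $\alpha\le\alpha_1/20$, then $a\ge4/5$ and $q_*\le\frac{13}{20}+\frac1{16}<1$. So Theorem 3.7(a) applies. Theorem 3.7(b) gives $\liminf\alpha^{\star\star}/\alpha_1\ge1$ as $L/\mu\to\infty$.

Assumption 3.3 with $\sigma=\sigma_*$ implies Assumption 3.4. The first part therefore gives
$$\alpha^{\star\star}\le\min\{1/L,\ \mu/(\kappa\sigma_*)\}.$$
This is at most $\frac52\alpha_1$ when $L/\mu\le100$. When $L/\mu>100$, the range of $\alpha$ in Theorem 3.8 is non-empty. The tasks in that theorem share a minimizer, so they satisfy Assumption 3.4 for every $\sigma_*$. Hence $\alpha^{\star\star}\le(1-\mu/L)^{-3}\alpha_1$, which proves the remaining claims. ∎
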